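# Optimal Robustness of Derivative-free Methods for the Linear Quadratic Regulator at a Linear Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study derivative-free policy optimization for the infinite-horizon linear quadratic regulator (LQR) when an adversary perturbs both the policy updates and the sampled costs. The guarantee of Li, Kounatidis, Jiang and Malikopoulos covers cost errors of order $\epsilon$, and gives accuracy $\epsilon$ with probability $3/4$ after $\tilde{\mathcal O}(1/\epsilon)$ two-point queries. Under the same assumptions, we tolerate cost errors of order $\sqrt\epsilon$ and use only $\mathcal O(\log(1/\epsilon)\log\log(1/\epsilon))$ queries, at any fixed confidence level. For every plant with $A\neq0$ and $B\ne0$, no method tolerates errors of a larger order. Our estimator replaces the two symmetric probes by a learned pair of gains that, at the optimum, have the same cost from every initial state. If the initial state is not confined to a quadric cone, all constants are polynomial and all subproblems are convex.

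## I. Introduction

The LQR problem is the standard test case for the theory of policy optimization. Its cost is nonconvex in the feedback gain, yet gradient descent finds the optimum, even with gradients estimated from sampled costs [2]. In [3], accuracy $\epsilon$ was reached with $\tilde{\mathcal O}(\epsilon^{-2})$ one-point or $\tilde{\mathcal O}(\epsilon^{-1})$ two-point queries. The two-point count was reduced to $\mathcal O(\log(1/\epsilon))$ in [4], [5]. There the cost errors come from truncation, and longer rollouts make them as small as needed. A rate of $\tilde{\mathcal O}(\epsilon^{-1})$ without two-point queries was obtained in [6] by observing states and perturbing actions. High-probability guarantees at this rate were given in [7] for gradient bias $\mathcal O(\epsilon)$.

Some errors, such as sensor bias and quantization, cannot be reduced at will. Gradient descent with inexact gradients has been analyzed through input-to-state stability [8] and as biased stochastic gradient descent [9]. The closest work to ours is [1]. Its Theorem 1 retains the rates of [3] under an update perturbation of size $\delta=\mathcal O(\sqrt\epsilon)$, using a smoothing radius $r=\mathcal O(\sqrt\epsilon)$. A cost error of size $\nu$ perturbs the update by an amount of order $\nu/r$, so that theorem covers $\nu=\mathcal O(\epsilon)$.

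Tolerating more error requires a larger radius, which raises two difficulties. The first is bias. For gradient-dominated functions of smoothness order $\beta$, kernel estimators admit $\nu=\mathcal O(\epsilon^{\beta/(2\beta-2)})$ [10]; see also [11]. This exponent exceeds $1/2$ for every $\beta$. The second is variance. Even at the optimal gain, a symmetric difference generally contains a term of order $r^3$ that depends on the random initial state. Removing it by averaging takes on the order of $r^4/\epsilon$ queries, so the logarithmic rate is lost at a fixed radius.

This paper overcomes both difficulties, and its contributions are threefold. a) We construct a two-point estimator whose radius does not depend on $\epsilon$. It tolerates $\delta$ and $\nu$ of order $\sqrt\epsilon$ simultaneously, with a nearly logarithmic number of queries, for every initial distribution allowed in [1]. b) Under an excitation condition, we obtain this guarantee with polynomial constants and convex subproblems. We also reach the tolerance $\sqrt\epsilon$ with $\tilde{\mathcal O}(1/\epsilon)$ one-point queries. c) We prove that the order $\nu\asymp\sqrt\epsilon$ cannot be improved.

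Section II states the problem and the method. Section III contains the analysis. Section IV works through an example, and Section V concludes.

**Notation:** We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for a coordinate vector of the appropriate dimension. A square matrix is stable if its spectral radius is less than one. Derivatives are measured in the operator norm of multilinear forms.

## II. PROBLEM FORMULATION

This section describes the control problem, the perturbations and the algorithm.

### A. LQR Formulation

The plant is $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $x_0\sim\mathcal D$. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$. Let $d=mn$. The two assumptions of [1] are in force throughout.

**Assumption 1.** $Q\succeq0$, $R\succ0$, the pair $(A,B)$ is stabilizable, and the pair $(A,Q^{1/2})$ is detectable.

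**Assumption 2.** $\mathbb E[x_0]=0$, $\mathbb E[x_0x_0^\top]=I_n$, and $\|x_0\|_2^2\le C_m$ almost surely.

For the policy $u_t=-Kx_t$, put $A_K=A-BK$. Let $\mathcal K_{st}$ be the set of gains for which $A_K$ is stable. On $\mathcal K_{st}$ define
$$P_K=\sum_{t\ge0}(A_K^t)^\top(Q+K^\top RK)A_K^t,\qquad \Sigma_K=\sum_{t\ge0}A_K^t(A_K^t)^\top .$$
The cost from the state $x$ is $\mathcal J(K;x)=x^\top P_Kx$, and its mean is $\mathcal J(K)=\mathrm{Tr}(P_K)$. We set $\mathcal J=\infty$ outside $\mathcal K_{st}$. By Riccati theory [12], $\mathcal J$ has a unique minimizer $K^*$, and
$$RK^*=B^\top P_{K^*}F,\qquad F:=A_{K^*}.\tag{1}$$

Write $\Delta(K)=\mathcal J(K)-\mathcal J(K^*)$. We are given $K_0\in\mathcal K_{st}$ and a positive number $\Delta_0\ge\Delta(K_0)$. Define
$$\mathcal G=\{K:\Delta(K)\le\Delta_0\},\qquad\mathcal G^0=\{K:\Delta(K)\le10\Delta_0\}.$$

For symmetric $S$, let $\|S\|_{\mathcal D}=(\mathbb E[(x_0^\top Sx_0)^2])^{1/2}$. The variables $x_0^\top Sx_0$ form a finite-dimensional subspace of $L^\infty$, on which all norms are equivalent. Hence there is always a constant $\Gamma\ge1$ such that
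$$|x_0^\top Sx_0|\le\Gamma\|S\|_{\mathcal D}\quad\text{a.s., for every symmetric }S.\tag{2}$$

We call $\mathcal D$ *exciting* if $\|S\|_{\mathcal D}\ge\kappa\|S\|_F$ for some $\kappa>0$ and all symmetric $S$. In that case we take $\Gamma=C_m/\kappa$. Excitation means that no nonzero quadratic form vanishes almost surely. It holds whenever $\mathcal D$ has a density, and it holds with $\kappa=1$ for the uniform law on the sphere of radius $\sqrt n$. It is assumed only where stated.

### B. Perturbed Derivative-free Methods

A *one-point query* at $K$ draws a fresh $x_0$ and returns $\mathcal J(K;x_0)$ plus an error. A *two-point query* returns such values at two gains for one fresh $x_0$. The learner sees neither $x_0$ nor the trajectory. As in [1], the update is
$$K_{s+1}=K_s-\eta G_s+\eta E_s,\tag{3}$$
where $G_s$ is a gradient estimate and $E_s$ is a perturbation.

**Assumption 3.** $\|E_s\|_F\le\delta$, and every cost reported at a gain in $\mathcal G^0$ has error at most $\nu$. The perturbations and errors may depend on the whole past and on the current initial state. Reports at gains outside $\mathcal G^0$ are arbitrary.

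The setting of [1, Theorem 1] is the case $\nu=0$.

We estimate the gradient entry by entry. When the entry $(i,j)$ is fixed, we write
$$K[w]=K+e_iw^\top,\qquad w_Z(\tau)=-\tau(I_n+\tau Z)^{-1}e_j,$$
where $w\in\mathbb R^n$ and $Z\in\mathbb R^{n\times n}$. The two probes are $K[\tau e_j]$ and $K[w_Z(\tau)]$. They are symmetric about $K$ when $Z=0$. The amplitude $\tau$ runs through the nodes
$$\tau_k=r\cos(k\pi/\ell),\quad k=0,\dots,\ell,\qquad n_0=4n^3,\quad\ell=2n_0+1.$$
Since $\ell$ is odd, $r/\ell\le|\tau_k|\le r$.

Given data $y=(y_0,\dots,y_\ell)$, consider the linear program
$$\min_{\hat a,\hat q}\ \max_k|\hat a(\tau_k)-y_k\hat q(\tau_k)|\quad\text{s.t.}\quad\hat a(0)=0,\quad\hat q(0)=1,\quad\sum_{l\ge1}|\hat q_l|r^l\le\tfrac13.\tag{4}$$
Here $\hat a$ and $\hat q=\sum_l\hat q_l\tau^l$ are real polynomials of degree at most $n_0$. Let $\mathrm{Diff}(y)=\hat a'(0)$ for a minimizer. Linearizing a rational fit in this way is classical [13].

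> **Algorithm 1.** For $s=0,\dots,T-1$:
>
> 1. For each entry $(i,j)$:
>    - Choose $Z$ with $\|Z\|_2\le\zeta$. Either take $Z=0$, or use Search A or Search B of Section III-B.
>    - For each $k$, observe $N_s$ times the cost of $K_s[\tau_ke_j]$ minus the cost of $K_s[w_Z(\tau_k)]$. Let $y_k$ be the average.
>    - Set $[G_s]_{ij}=\mathrm{Diff}(y)/2$.
> 2. Update the gain by (3).
>
> Return $K_T$.

Each difference uses one two-point query or two one-point queries. The parameters are specified in the next section.

## III. MAIN RESULTS

We first establish the properties of the cost that the estimator relies on. We then prove convergence and the matching impossibility result.

### A. Supporting Lemmas

Put $H_K=R+B^\top P_KB$ and $\Theta_K=RK-B^\top P_KA_K$. For $K$ and $K'=K+D$ in $\mathcal K_{st}$, subtracting the two Lyapunov equations gives the cost-difference identity [2]
$$P_{K'}-P_K=\sum_{t\ge0}(A_{K'}^t)^\top\big(D^\top\Theta_K+\Theta_K^\top D+D^\top H_KD\big)A_{K'}^t.\tag{5}$$
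In particular, $\nabla\mathcal J(K)=2\Theta_K\Sigma_K$. By (1), $\Theta_{K^*}=0$, so $\nabla\mathcal J(K^*;x)=0$ for every $x$.

The first two lemmas are versions of standard estimates [2], [3]. We include proofs because $Q$ may be singular and complex gains are needed.

**Lemma 1.** On $\mathcal K_{st}$ we have $\|K-K^*\|_F^2\le\|R^{-1}\|_2\Delta(K)$, and there is $\mu>0$ such that $\mu\Delta(K)\le\|\nabla\mathcal J(K)\|_F^2$. Moreover, $\mathrm{Tr}(\Sigma_K)$ is bounded on every sublevel set of $\mathcal J$.

*Proof:* Identity (5), based at $K^*$, gives
$$\sum_{t\ge0}\|(K-K^*)A_K^t\|_F^2\le\|R^{-1}\|_2\Delta(K).$$
The term $t=0$ proves the first claim. Next, apply Young's convolution inequality to $A_K^t=F^t-\sum_{l<t}F^{t-1-l}B(K-K^*)A_K^l$. This yields
$$\sqrt{\mathrm{Tr}(\Sigma_K)}\le\sqrt{\mathrm{Tr}(\Sigma_{K^*})}+\sqrt{\|R^{-1}\|_2\Delta(K)}\sum_{t\ge0}\|F^tB\|_2,$$
which proves the last claim. Finally, completing the square in (5) with $K'=K^*$ gives $\Delta(K)\le\|\Sigma_{K^*}\|_2\|R^{-1}\|_2\|\Theta_K\|_F^2$. Since $\Sigma_K\succeq I_n$, one may take $\mu=4/(\|\Sigma_{K^*}\|_2\|R^{-1}\|_2)$. $\square$

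Fix any valid $\mu$. Let $\Lambda\ge2$ be an upper bound on
$$m,\ n,\ C_m,\ \Delta_0^{\pm1},\ \mu^{\pm1},\ \|B\|_2,\ \|Q\|_2,\ \|R^{\pm1}\|_2,\ \sup_{\mathcal G}\|K\|_F,\ \sup_{\mathcal G}\mathrm{Tr}(\Sigma_K).$$
As in [1], the parameters are tuned from problem constants. Here these are $\Delta_0,\mu,\Lambda$, and $\Gamma$ or $\kappa$. Define
$$\lambda=10\Lambda^5(36\Lambda^3)^3,\quad\rho=\frac1{\Lambda\lambda},\quad\zeta=2\Lambda^3,\quad\eta=\frac{\rho}{2\lambda},\quad r_0=\frac{\rho}{8n_0}.$$
We always take $0<r\le r_0$.

Since $\rho\le1/(6\zeta)$, for $\|Z\|_2\le\zeta$ and complex $|\tau|\le\rho$ we have
$$\|(I_n+\tau Z)^{\pm1}\|_2\le2,\qquad\|w_Z(\tau)\|_2\le2|\tau|,\qquad\|w_Z(\tau)+\tau e_j\|_2\le2\zeta|\tau|^2.\tag{6}$$
Also, Cramer's rule for the Lyapunov equation gives
$$P_K=\frac{\Pi(K)}{\det(I-A_K\otimes A_K)},\tag{7}$$
where the denominator and the entries of $\Pi$ are polynomials in $K$ of degree at most $2n^2$. This formula extends the costs to complex gains.

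**Lemma 2.** Let $K\in\mathcal G$ and $\|x\|_2^2\le C_m$.

i) For complex $D$ with $\|D\|_F\le\rho$, the matrix $A_{K+D}$ is stable. Hence the denominator in (7) does not vanish at $K+D$.

ii) For real $D$ with $\|D\|_F\le\rho$, we have $K+D\in\mathcal G^0$. At $K+D$, the functions $\mathcal J(\cdot;x)$ and $\mathcal J$ and their first three derivatives have norm at most $\lambda$.

iii) For real $D$ with $\|D\|_F\le\rho/2$, both $|\mathcal J(K+D;x)-\mathcal J(K^*+D;x)|$ and $\|\nabla\mathcal J(K;x)\|_F$ are at most $(2\lambda/\rho)\sqrt{\Lambda\Delta(K)}$.

*Proof:* Let $\rho_1=1/(6\Lambda^3)\ge2\rho$, and let $A'=A_{K+D}$ with complex $\|D\|_F\le\rho_1$. We have $\Sigma_K-A_K\Sigma_KA_K^\top=I_n$ and $\|A_K\|_2^2\le\Lambda$. Since $\Lambda(2\Lambda^{3/2}\rho_1+\Lambda^2\rho_1^2)\le1/2$, it follows that
$$\Sigma_K-A'\Sigma_K\overline{A'}^{\top}\succeq I_n/2.$$
Thus $\sum_t\|A'^t\|_F^2\le2\Lambda$, which proves i).

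On this complex ball, $\mathcal J(\cdot;x)$ is holomorphic and bounded by $\Lambda\cdot2\Lambda\cdot5\Lambda^3=10\Lambda^5$. Cauchy's estimate on polydiscs of radius $\rho_1/6$ gives the derivative bounds. For real $\|D\|_F\le\rho$ we then have $\Delta(K+D)\le\Delta_0+\lambda\rho\le2\Delta_0$. This proves ii).

If $\|K-K^*\|_F\le\rho/2$, part ii) applied at $K^*$ bounds both quantities in iii) by $\lambda\|K-K^*\|_F$. Otherwise both are at most $\lambda\le(2\lambda/\rho)\|K-K^*\|_F$. Lemma 1 now gives iii). $\square$

The next lemma explains the choice of probes. Let $\mathcal L(S)=\sum_{t\ge0}(F^t)^\top SF^t$, so that $\mathcal L(S)-F^\top\mathcal L(S)F=S$.

**Lemma 3.** Fix $(i,j)$, and define the matrix $Z_*$ by $Z_*z=F^\top\mathcal L(e_jz^\top+ze_j^\top)Be_i$. Then $\|Z_*\|_2\le\zeta$, and
$$P_{K^*[\tau e_j]}=P_{K^*[w_{Z_*}(\tau)]}\qquad\text{for all real }|\tau|\le\rho/2.$$

*Proof:* The norm bound follows from $\|\mathcal L(S)\|_2\le\Lambda\|S\|_2$ and $\|F\|_2,\|B\|_2\le\Lambda$.

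Put $b=Be_i$, $w=\tau e_j$ and $w'=w_{Z_*}(\tau)$. Both gains are stabilizing by (6) and Lemma 2. By (5),
$$P_{K^*[w]}=P_{K^*}+h_iX(w),\qquad h_i=e_i^\top H_{K^*}e_i,\tag{8}$$
where $X(w)$ is the unique solution of $X-(F-bw^\top)^\top X(F-bw^\top)=ww^\top$.

Let $W=\mathcal L(ww'^\top+w'w^\top)$ and $c=2+b^\top Wb$. The definition of $w'$ gives $F^\top Wb=\tau Z_*w'=-(w+w')$. Therefore
$$\begin{aligned}W-(F-bw^\top)^\top W(F-bw^\top)&=ww'^\top+w'w^\top-w(w+w')^\top-(w+w')w^\top-(b^\top Wb)ww^\top\\&=-c\,ww^\top.\end{aligned}$$
Hence $W=-cX(w)$. Exchanging $w$ and $w'$ in this calculation gives $W=-cX(w')$. If $c$ were zero, then $W=0$ and so $c=2$, a contradiction. Thus $X(w)=X(w')$. $\square$

**Remark 1.** The existence of gains with equal value matrices can be read from (5). The summand vanishes for $D=-2H_K^{-1}\Theta_K$, which is twice Hewer's policy iteration step [14]. Lemma 3 shows that, along a line through $K^*$, the partners are described by a single matrix $Z_*$. This matrix is unknown, and a substitute must be learned from the perturbed costs.

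**Lemma 4.** Let $K\in\mathcal G$, $\|Z\|_2\le\zeta$ and $g(\tau)=\mathcal J(K[\tau e_j])-\mathcal J(K[w_Z(\tau)])$. If $|y_k-g(\tau_k)|\le\xi$ for all $k$, then
$$\big|\tfrac12\mathrm{Diff}(y)-[\nabla\mathcal J(K)]_{ij}\big|\le2\ell\xi/r.$$

*Proof:* We have $g(0)=0$ and $g'(0)=2[\nabla\mathcal J(K)]_{ij}$. The entries of $w_Z$ are ratios of polynomials of degree at most $n$ with a common denominator. By (7), $g=a/q$ in lowest terms, with real polynomials of degree at most $2n^2+2n^3\le n_0$.

By (6) and Lemma 2 i), $q$ has no zero in the disc $|\tau|\le\rho/2$, and $\rho/2\ge4n_0r$. Normalize $q(0)=1$. Factoring $q$ gives
$$\sum_{l\ge1}|q_l|r^l\le\Big(1+\frac1{4n_0}\Big)^{n_0}-1<\frac13.$$
So $(a,q)$ is feasible in (4), and the optimal value is at most $4\xi/3$.

The polynomial $h=\hat aq-a\hat q$ has degree less than $\ell$, and $h'(0)=\mathrm{Diff}(y)-g'(0)$. Writing $h=(\hat a-y_k\hat q)q-(a-y_kq)\hat q$ shows that $|h(\tau_k)|\le2(4/3)^2\xi\le4\xi$.

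Riesz's interpolation formula [15] states that every trigonometric polynomial $f$ of degree at most $\ell$ satisfies
$$f'(\theta)=\sum_{k=1}^{2\ell}c_k\,f\Big(\theta+\frac{(2k-1)\pi}{2\ell}\Big),$$
with fixed coefficients such that $\sum_k|c_k|=\ell$. Apply it to $f(\theta)=h(r\cos\theta)$ at $\theta=\pi/2$. Since $\ell$ is odd, all the arguments are multiples of $\pi/\ell$. Hence $r|h'(0)|\le4\ell\xi$. $\square$

**Remark 2.** Lemma 4 has no smoothing bias and holds for every admissible $Z$. We are therefore free to choose $Z$ so as to make the sampled differences small.

### B. Convergence Analysis

Fix $\epsilon\in(0,\Delta_0)$, and define
$$\epsilon_s=\Big(1-\frac{\eta\mu}4\Big)^s\Delta_0,\quad\xi_s=\frac{r\sqrt{\mu\epsilon_s}}{10\ell\sqrt d},\quad\sigma_s=\frac{5\lambda}\rho\sqrt{\Lambda\epsilon_s},\quad L_\epsilon=1+\log_2\frac{\Delta_0}\epsilon.$$
Let $T$ be the first index with $\epsilon_T\le\epsilon$. Then $T\le4L_\epsilon/(\eta\mu)$. Until the end of the proof of Theorem 1, we assume
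$$\delta\le\frac12\sqrt{\mu\epsilon},\qquad\nu\le\frac{r\sqrt{\mu\epsilon}}{40\ell\sqrt d}.\tag{9}$$
For $s<T$ we then have
$$2\nu\le\xi_s/2,\qquad\sigma_s\ge\lambda\sqrt{\epsilon/\Delta_0}.\tag{10}$$

The $N_s$ differences that form one $y_k$ are called an *estimation batch*. The batch is *accurate* if the average of its error-free differences is within $\xi_s/2$ of their expectation.

**Lemma 5.** If $s<T$, $\Delta(K_s)\le\epsilon_s$, and all estimation batches of iteration $s$ are accurate, then $\Delta(K_{s+1})\le\epsilon_{s+1}$.

*Proof:* By (10), Lemma 4 applies with $\xi=\xi_s$. It gives $\|G_s-\nabla\mathcal J(K_s)\|_F\le\sqrt{\mu\epsilon_s}/5$. By (9), the total error $\mathcal E=G_s-E_s-\nabla\mathcal J(K_s)$ therefore satisfies $\|\mathcal E\|_F^2\le\mu\epsilon_s/2$.

The step has length at most $\eta(\lambda+\Lambda)\le\rho$, and $\eta\le1/\lambda$. Lemmas 1 and 2 yield
$$\Delta(K_{s+1})\le\Delta(K_s)-\frac\eta2\|\nabla\mathcal J(K_s)\|_F^2+\frac\eta2\|\mathcal E\|_F^2\le\Big(1-\frac{\eta\mu}2\Big)\epsilon_s+\frac{\eta\mu}4\epsilon_s=\epsilon_{s+1}.\qquad\square$$

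We turn to the choice of $Z$. Each entry $(i,j)$ has its own search, whose state is kept from one iteration to the next. On $\mathcal W=\{(\tau,w):|\tau|\le r,\ \|w\|_2\le2r\}$, define
$$Y(\tau,w;x)=\mathcal J(K^*[\tau e_j];x)-\mathcal J(K^*[w];x),\qquad V(\tau,w)=\big(\mathbb E[Y(\tau,w;x_0)^2]\big)^{1/2}.$$
These functions do not depend on $s$. If $s<T$ and $\Delta(K_s)\le\epsilon_s$, then Lemma 2 iii) and (10) give the following property.

**(P)** In a two-point query at $K_s[\tau e_j]$ and $K_s[w]$, the error-free difference and the observed difference are both within $\sigma_s$ of $Y(\tau,w;x_0)$.

A *test batch* at $(\tau,w)$ consists of $N'$ such queries. Its output $\hat V$ is the root mean square of the observed differences. Given $\gamma\in(0,1)$, the batch is *accurate* if the average of $Y^2$ over its initial states is within $\gamma V^2$ of $V^2$. For an accurate batch, (P) and the triangle inequality give
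$$|\hat V-V(\tau,w)|\le\gamma V(\tau,w)+\sigma_s.\tag{11}$$
At iteration $s$, the aim of a search is to return a matrix $Z$ such that
$$|Y(\tau_k,w_Z(\tau_k);x_0)|\le5\lambda\Gamma\sigma_s/\gamma\quad\text{a.s., for all }k.\tag{12}$$

The first search works for every $\mathcal D$ and does not need $Z_*$ to be identifiable. Let
$$M=\binom{16n^2+n+1}{n+1},\qquad\gamma=\frac1{2000M}.$$
A *hypothesis* is a triple $(a,q,Z)$ with the following properties:

- $a$ and $q$ are real polynomials in $(\tau,w)$ of degree at most $8n^2$;
- $1/2\le q\le2$ and $0\le a/q\le\lambda^2$ on $\mathcal W$;
- $\|Z\|_2\le\zeta$, and $a(\tau_k,w_Z(\tau_k))=0$ for all $k$.

A *record* is a pair $(z,\hat V)$ with $z\in\mathcal W$. A hypothesis *fits* this record if $|a(z)/q(z)-\hat V^2|\le5\gamma\hat V^2$.

> **Search A.** Initially there are no records. At iteration $s$, repeat the following round.
>
> 1. Select a hypothesis that fits all records. Abort if there is none.
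> 2. Run a test batch at $(\tau_k,w_Z(\tau_k))$ for each $k$.
> 3. If every output is at most $\sigma_s/\gamma$, return $Z$. Otherwise record one point whose output exceeds $\sigma_s/\gamma$, together with that output.

The count of rounds below follows the pattern of the eluder-dimension and volumetric elimination arguments in [16], [17].

**Lemma 6.** As long as all completed test batches are accurate and all iterates satisfy $\Delta(K_s)\le\epsilon_s$, Search A does not abort and its outputs satisfy (12). It starts at most $(\ell+1)(T+ML_\epsilon)$ test batches over all iterations.

*Proof:* We first show that $V^2$ arises from a hypothesis. Let $q_0(w)$ be the denominator of (7) at $K^*[w]$, scaled so that $q_0(0)=1$. For $\|w\|_2\le2r$, Lemma 2 i) shows that $\theta\mapsto q_0(\theta w)$ has no complex zero with $|\theta|\le16n^3$. Factoring it gives
$$|q_0(w)-1|\le\Big(1+\frac1{16n^3}\Big)^{2n^2}-1<0.134.$$
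Thus $q_*=q_0(\tau e_j)^2q_0(w)^2$ takes values in $[1/2,2]$ on $\mathcal W$. By (7), $V^2=a_*/q_*$, and both polynomials have degree at most $8n^2$. Also $V\le\lambda$. By Lemma 3, $(a_*,q_*,Z_*)$ is a hypothesis.

For a record, (11) gives $|\hat V-V|\le\gamma(V+\hat V)$, and hence $|V^2-\hat V^2|\le5\gamma\hat V^2$. So this hypothesis fits every record, and the search does not abort. When $Z$ is returned, (11) gives $V(\tau_k,w_Z(\tau_k))\le2\sigma_s/\gamma$. Since $Y$ is a quadratic form in $x_0$, (2) implies (12).

It remains to count the records $(z_1,\hat V_1),(z_2,\hat V_2),\dots$. The polynomials in $(\tau,w)$ of degree at most $16n^2$ form a space of dimension $M$. In this space consider the nested symmetric convex bodies
$$\mathcal C_c=\Big\{h:\ \max_{\mathcal W}|h|\le4\lambda^2,\quad|h(z_l)|\le40\gamma\hat V_l^2\ \text{ for }1\le l\le c\Big\}.$$
Let $(a,q,Z)$ be the hypothesis that produced record $c+1$, and put
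$$h=a_*q-aq_*=(V^2-a/q)\,qq_*.$$
Both hypotheses fit the first $c$ records, and $1/4\le qq_*\le4$. Therefore $h\in\mathcal C_c$. Since $a(z_{c+1})=0$, we also have $h(z_{c+1})\ge\hat V_{c+1}^2/8$.

By convexity, $\mathcal C_c$ contains the three sets
$$\Big(1-\frac1{3M}\Big)\mathcal C_{c+1}+\frac{\iota h}{3M},\qquad\iota\in\{-1,0,1\}.$$
Evaluation at $z_{c+1}$ shows that they are disjoint, because $1/(24M)>80\gamma$. Since $(1-1/(3M))^M\ge2/3$, we obtain $\mathrm{vol}(\mathcal C_c)\ge2\,\mathrm{vol}(\mathcal C_{c+1})$.

On the other hand, (10) gives $40\gamma\hat V_l^2\ge4\lambda^2\epsilon/\Delta_0$ for every record. So $\mathcal C_c\supseteq(\epsilon/\Delta_0)\mathcal C_0$, and $2^c\le(\Delta_0/\epsilon)^M$. Thus at most $ML_\epsilon$ rounds create a record, and at most $T$ rounds return a matrix. $\square$

For exciting distributions, a much simpler search suffices. Set
$$\alpha=\frac\kappa{\Lambda^2},\qquad r=r_1:=\min\Big\{r_0,\frac{\alpha^2}{100\sqrt n\,\zeta\ell\lambda^2}\Big\},\qquad\gamma=r^2.$$

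> **Search B.** Initially $\omega=2\zeta r^2$ and $w_k=-\tau_ke_j$ for all $k$. At iteration $s$, repeat the following pass while $\omega>\sigma_s/\gamma$.
>
> 1. For all $k$ and $l=1,\dots,n$, run test batches at $(\tau_k,w_k\pm\omega e_l)$, with outputs $\hat V_{kl}^\pm$.
> 2. Subtract $\big((\hat V_{kl}^+)^2-(\hat V_{kl}^-)^2\big)/(4\lambda^2\tau_k^2\omega)$ from the $l$th entry of $w_k$, for all $k$ and $l$.
> 3. Multiply $\omega$ by $1-\alpha^2/(2\lambda^2)$.
>
> Then return a minimizer of $\max_k\|(I_n+\tau_kZ)w_k+\tau_ke_j\|_2$ over $\|Z\|_2\le\zeta$.

**Lemma 7.** Let $\mathcal D$ be exciting. As long as all completed test batches are accurate and all iterates satisfy $\Delta(K_s)\le\epsilon_s$, Search B tests only points of $\mathcal W$ and its outputs satisfy (12). It starts at most $2n(\ell+1)\lambda^2L_\epsilon/\alpha^2$ test batches over all iterations.

*Proof:* Let $f_x(w)=\mathcal J(K^*[w];x)$ and $\mathcal H_x=\nabla^2f_x(0)$. By (8),
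$$e_j^\top\mathcal H_xz=h_i\,x^\top\mathcal L(e_jz^\top+ze_j^\top)x.$$
Here $h_i\ge1/\Lambda$ and $\|e_jz^\top+ze_j^\top\|_F\ge\|z\|_2$. Moreover, $\|S\|_F\le(1+\|F\|_2^2)\|\mathcal L(S)\|_F\le\Lambda\|\mathcal L(S)\|_F$. Together with excitation and Lemma 2, these bounds give
$$\alpha^2I_n\preceq\Omega:=\mathbb E[\mathcal H_{x_0}e_je_j^\top\mathcal H_{x_0}]\preceq\lambda^2I_n.$$
Write $\|z\|_\Omega=(z^\top\Omega z)^{1/2}$ and $\bar w_k=w_{Z_*}(\tau_k)$.

We prove by induction on the passes that $\|w_k-\bar w_k\|_2\le\omega$. This holds initially by (6). In a pass, the tested vectors lie in the ball $\|w-\bar w_k\|_2\le2\omega$. On this ball $\|w+\tau_ke_j\|_2\le6\zeta r^2\le r$, so $(\tau_k,w)\in\mathcal W$. Since $\nabla f_x(0)=0$, Taylor's theorem gives there
$$\|\nabla f_x(w)+\tau_k\mathcal H_xe_j\|_2\le6\lambda\zeta r^2+2\lambda r^2\le8\lambda\zeta r^2.$$

By Lemma 3, $Y(\tau_k,w;x)=f_x(\bar w_k)-f_x(w)$. Integrating along the segment from $\bar w_k$ to $w$ and taking $L^2$ norms, we obtain
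$$\big|V(\tau_k,w)-|\tau_k|\,\|w-\bar w_k\|_\Omega\big|\le16\lambda\zeta r^2\omega,\qquad V(\tau_k,w)\le2\lambda\omega.$$
During a pass $\sigma_s<\gamma\omega$, so (11) gives $|\hat V-V|\le3\lambda r^2\omega$. Using $|\tau_k|\ge r/\ell$, we find
$$\Big|\frac{\hat V}{|\tau_k|}-\|w-\bar w_k\|_\Omega\Big|\le\vartheta\lambda\omega,\qquad\vartheta:=19\zeta\ell r\le\frac{\alpha^2}{5\sqrt n\lambda^2}\le1.$$
The squares of the two terms on the left therefore differ by at most $5\vartheta\lambda^2\omega^2$.

For $z=w_k-\bar w_k$ we have $\|z+\omega e_l\|_\Omega^2-\|z-\omega e_l\|_\Omega^2=4\omega[\Omega z]_l$. Hence Step 2 replaces $z$ by $(I_n-\Omega/\lambda^2)z$ plus a vector of norm at most $\frac52\sqrt n\,\vartheta\omega\le\alpha^2\omega/(2\lambda^2)$. The new norm is at most $(1-\alpha^2/(2\lambda^2))\omega$, which completes the induction.

In the final minimization, $Z_*$ has objective value at most $2\omega$. By (6), the returned matrix satisfies $\|w_Z(\tau_k)-w_k\|_2\le4\omega$. Therefore $|Y(\tau_k,w_Z(\tau_k);x_0)|\le5\lambda\omega\le5\lambda\sigma_s/\gamma$, which gives (12).

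Finally, $\omega\le1$ initially, and by (10) every pass starts with $\omega>\sqrt{\epsilon/\Delta_0}$. So there are at most $\lambda^2L_\epsilon/\alpha^2$ passes. $\square$

We can now fix the batch sizes. Let $\mathcal N_0$ be the bound on test batches in Lemma 6 or 7, with $\mathcal N_0=0$ if no search is used. Put $\mathcal N=d\big((\ell+1)T+\mathcal N_0\big)$. For a failure probability $p\in(0,1)$, take
$$N'=\Big\lceil\frac{\Gamma^4}{\gamma^2}\log\frac{2\mathcal N}p\Big\rceil,\qquad N_s=\Big\lceil\frac{8\beta_s^2}{\xi_s^2}\log\frac{2\mathcal N}p\Big\rceil,$$
where
$$\beta_s=\begin{cases}6\lambda\Gamma\sigma_s/\gamma&\text{for two-point queries with a search,}\\ r\sigma_s+\lambda r^3&\text{for two-point queries with }Z=0,\\ \lambda&\text{for one-point queries.}\end{cases}$$

**Theorem 1.** Let Assumptions 1–3 hold, let $\epsilon\in(0,\Delta_0)$ and $p\in(0,1)$, and suppose that
$$\delta\le\frac12\sqrt{\mu\epsilon},\qquad\nu\le\frac{r\sqrt{\mu\epsilon}}{40\ell\sqrt d}.$$
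In each case below, with probability at least $1-p$, Algorithm 1 queries only gains in $\mathcal G^0$, satisfies $\Delta(K_s)\le(1-\eta\mu/4)^s\Delta_0$ for all $s\le T$, and returns a gain with
$$\mathcal J(K_T)-\mathcal J(K^*)\le\epsilon$$
within the stated number of queries.

i) *Two-point queries, Search A, $r=r_0$:* at most $C\,\Gamma^4M^3L_\epsilon\log(2L_\epsilon/p)$ queries.

ii) *Two-point queries, $\mathcal D$ exciting, Search B, $r=r_1$:* at most $C_\kappa L_\epsilon\log(2L_\epsilon/p)$ queries.

iii) *Two-point queries, $Z=0$, any $r\le r_0$:* at most $C(L_\epsilon+r^4/\epsilon)\log(2L_\epsilon/p)$ queries.

iv) *One-point queries, $Z=0$, $r=r_0$:* at most $C\epsilon^{-1}\log(2L_\epsilon/p)$ queries.

The quantities $C$ and $1/r_0$ are bounded by a universal polynomial in $\Lambda$. The quantities $C_\kappa$ and $1/r_1$ are bounded by a universal polynomial in $\Lambda$ and $1/\kappa$. None of them depends on $\epsilon$, $p$, $\delta$ or $\nu$.

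*Proof:* List the batches in the order in which they are run. Consider the start of a batch, and suppose that all earlier batches were accurate. By induction and Lemmas 5–7, all iterates so far satisfy $\Delta(K_s)\le\epsilon_s$, and all matrices returned by a search satisfy (12). Moreover, the index of the present batch is at most $\mathcal N$. Its gains lie in $\mathcal G^0$ by Lemma 2.

These gains are determined by the past, and the initial states of the batch are independent of the past. Accuracy depends only on these gains and states, and not on the errors reported during the batch. We may therefore apply Hoeffding's inequality conditionally on the past.

In a test batch, $0\le Y^2\le\Gamma^2V^2$ almost surely by (2). So the batch is inaccurate with probability at most $2\exp(-2N'\gamma^2/\Gamma^4)\le p/\mathcal N$.

In an estimation batch, every error-free difference is almost surely at most $\beta_s$ in absolute value. With a search, this follows from (12) and (P). With two-point queries and $Z=0$, Taylor's theorem and Lemma 2 give the bound
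$$2r\|\nabla\mathcal J(K_s;x_0)\|_F+\lambda r^3/3\le\beta_s.$$
With one-point queries, both costs lie in $[0,\lambda]$. So the batch is inaccurate with probability at most $2\exp(-N_s\xi_s^2/(8\beta_s^2))\le p/\mathcal N$.

Summing over the possible positions of the first inaccurate batch shows that all batches are accurate with probability at least $1-p$. On this event, Lemma 5 gives the claimed convergence.

It remains to count queries. Since $\log M$ is polynomially bounded in $n$, the factor $\log(2\mathcal N/p)$ is at most $\log(2L_\epsilon/p)$ times a constant of the stated type. In i) and ii), the ratio $\sigma_s/\xi_s$ does not depend on $s$ or $\epsilon$. In i), there are at most $CML_\epsilon$ batches, each of size at most $C\Gamma^4M^2\log(2L_\epsilon/p)$. In ii), there are at most $C_\kappa L_\epsilon$ batches, each of size at most $C_\kappa\log(2L_\epsilon/p)$. In iii) and iv), $\beta_s^2/\xi_s^2$ is at most $C(1+r^4/\epsilon_s)$ and $C/\epsilon_s$, respectively, and $\sum_{s<T}\epsilon_s^{-1}\le4/(\eta\mu\epsilon)$. Enlarging the constants gives the four bounds. $\square$

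**Remark 3.** Table I compares Theorem 1 with [1, Theorem 1]. The latter requires $\delta\le\frac12\sqrt{\mu\epsilon/30}$, among other conditions, so every perturbation it allows is also allowed here. For fixed small $\delta$ and $\nu$, cases i), ii) and iv) reach a gap of order $\delta^2+\nu^2$.

**TABLE I.** Dependence on $\epsilon$ and $p$

| Result | Radius | Stepsize | $\delta$ | $\nu$ | Queries | Probability |
|---|---|---|---|---|---|---|
| One-point, [1] | $\epsilon^{1/2}$ | $\epsilon^2$ | $\epsilon^{1/2}$ | $\epsilon$ | $\epsilon^{-2}L_\epsilon$ | $3/4$ |
| One-point, iv) | $1$ | $1$ | $\epsilon^{1/2}$ | $\epsilon^{1/2}$ | $\epsilon^{-1}\log(2L_\epsilon/p)$ | $1-p$ |
| Two-point, [1] | $\epsilon^{1/2}$ | $\epsilon$ | $\epsilon^{1/2}$ | $\epsilon$ | $\epsilon^{-1}L_\epsilon$ | $3/4$ |
| Two-point, i) and ii) | $1$ | $1$ | $\epsilon^{1/2}$ | $\epsilon^{1/2}$ | $L_\epsilon\log(2L_\epsilon/p)$ | $1-p$ |

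**Remark 4.** Case i) needs no assumption on the plant or on $\mathcal D$ beyond those of [1]. However, $M=e^{\mathcal O(n\log(2n))}$, and selecting a hypothesis is a semialgebraic feasibility problem for which we claim no efficient solver. Cases ii)–iv) solve only convex programs of polynomial size. For $\nu>0$, the smallest radius allowed by (9) turns the count in iii) into $C(L_\epsilon+\nu^4/\epsilon^3)\log(2L_\epsilon/p)$. Thus, for every $\mathcal D$, the nearly logarithmic count holds with polynomial constants up to $\nu\asymp\epsilon^{3/4}$. The constants have not been optimized.

The next theorem shows that the order of $\nu$ in Theorem 1 is optimal near each individual problem. Its hypotheses exclude only the cases $A=0$ and $B=0$, in which $K^*=0$ for all weights.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $A\ne0$, $B\ne0$ and $\Delta(K_0)<\Delta_0$. There is $c>0$ such that, for every sufficiently small $\nu>0$, there is a weight $Q'\succeq Q$ with $\|Q'-Q\|_2=\mathcal O(\nu)$ and the following property. For a suitable choice of cost errors satisfying Assumption 3, every algorithm has optimality gap at least $c\nu^2$, with probability at least $1/2$, on one of the problems $(A,B,Q,R)$ and $(A,B,Q',R)$. This holds for $\delta=0$ and any number of queries, even if $A$, $B$, $R$ and all initial states are revealed.

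*Proof:* If $F=0$, then (1) gives $K^*=0$ and hence $A=0$. So $F\ne0$. Take nonzero columns $b$ of $B$ and $f$ of $F$. The symmetric matrix $W=bf^\top+fb^\top$ satisfies $b^\top Wf>0$, so $B^\top WF\ne0$. The map $\mathcal L$ is a bijection of the symmetric matrices, and the positive semidefinite matrices span that space. Hence there is $S\succeq0$ with $\|S\|_2=1$ and $B^\top\mathcal L(S)F\ne0$.

With the weight $Q+\theta S$, $0<\theta\le1$, the mean cost is $\mathcal J_\theta=\mathcal J+\theta U$, where $U(K)=\mathrm{Tr}(S\Sigma_K)$. Assumption 1 still holds, and $\Delta_0$ still bounds the initial gap for small $\theta$. The gradient formula with weights $(S,0)$ gives
$$\nabla U(K^*)=-2B^\top\mathcal L(S)F\Sigma_{K^*}\ne0.$$

Let $K_\theta$ minimize $\mathcal J_\theta$. Then $\Delta(K_\theta)\le\theta U(K^*)$, so $K_\theta\to K^*$ as $\theta\to0$ by Lemma 1. From $\nabla\mathcal J(K_\theta)=-\theta\nabla U(K_\theta)$ and Lemma 2, we obtain for small $\theta$
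$$\|K_\theta-K^*\|_F\ge\frac{\theta\|\nabla U(K^*)\|_F}{2\lambda}.\tag{13}$$

The set $\mathcal G^0$ of the second problem lies in $\{K:\Delta(K)\le U(K^*)+10\Delta_0\}$. On this set, Lemma 1 gives
$$0\le\mathcal J_\theta(K;x_0)-\mathcal J(K;x_0)\le\theta C_m\mathrm{Tr}(\Sigma_K)\le c_1\theta,$$
with $c_1$ independent of $\theta$. Choose $\theta=\nu/c_1$ and $Q'=Q+\theta S$. In both problems, let the oracle report the exact costs of the first problem. This satisfies Assumption 3, and the output of any algorithm has the same law in the two problems.

Every output is at distance at least $\|K_\theta-K^*\|_F/2$ from one of the two minimizers. For one of the two problems, this event has probability at least $1/2$. The first inequality of Lemma 1 applies to both problems, and together with (13) it gives the claim. $\square$

**Remark 5.** If $Q\succ0$, the error in this construction is at most $\theta\|Q^{-1}\|_2$ times the true cost at every stabilizing gain. The same lower bound therefore holds for relative errors of order $\nu$ on all of $\mathcal K_{st}$. Theorem 2 does not address an oracle whose absolute error stays below $\nu$ at gains of arbitrarily large cost.

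## IV. ILLUSTRATIVE EXAMPLE

We use a closed-form example to illustrate Lemma 3 and to show why the estimator has to be changed. Let $n=m=1$, $A=B=Q=1$, $R=2$, and $x_0=\pm1$ with equal probability. Then $K^*=F=1/2$, $Z_*=4/3$, and
$$f(w):=\mathcal J(K^*+w)=2+\frac{4w^2}{3/4+w-w^2}.$$
As Lemma 3 predicts, $f(w)=f(w')$ whenever $w+w'+\frac43ww'=0$. For instance, the gains $1$ and $1/5$ both have cost $3$.

The symmetric difference $f(w+r)-f(w-r)$ therefore vanishes at the small root $w_r=\frac23r^2+\mathcal O(r^4)$ of $2w+\frac43(w^2-r^2)=0$. For $|w|,r\le1/8$, its derivative in $w$ is at most $2c_2r$ in absolute value, where $c_2=\max_{|w|\le1/4}|f''(w)|$. So, for small $r$ and $\nu/r$, the two costs at $w=w_r+\nu/(c_2r)$ differ by at most $2\nu$.

The oracle may then report two equal values. The two-point iteration of [1], started at this point with no other perturbation, never moves. Its gap is of order $(r^2+\nu/r)^2$, which is at least $\nu^{4/3}$. Algorithm 1 reaches a gap of order $\nu^2$ on the same problem.

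## V. CONCLUSION

We determined the order of the largest adversarial cost error under which an $\epsilon$-optimal LQR gain can be learned. It is $\sqrt\epsilon$, and it is compatible with update perturbations of the same order, any confidence level, and a nearly logarithmic number of two-point queries. Rational fitting removes the bias of probes at a fixed radius, and learned pairs of equal-cost gains remove their variance. Whether the optimal tolerance and this query count can be reached together with polynomial constants, without the excitation condition, remains open.
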